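# Penalized maximum likelihood: an alternative to any estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators built from tests were introduced because maximum likelihood, even with a sieve or a penalty, was only known to work under conditions such as entropy with bracketing or bounded likelihood ratios. We show that a suitable choice of the penalty almost entirely removes the need for such conditions. Consider any countable model with code lengths $\Delta_t$, any distance and any estimator. There is a deterministic penalty for which the $\mathbb L_q$-error of the penalized maximum likelihood estimator is, at every parameter $t$, at most $1+(2+2\Delta_t)^{1/q}$ times any bound for the error of the given estimator that stays away from zero. The observations need not be independent, and the comparison extends to uncountable models.

For an $n$-sample and Hellinger loss, penalized maximum likelihood therefore satisfies the oracle inequalities of T-estimators, with an additional term that involves only the *logarithm* of the usual complexity. In particular, it attains the Le Cam–Birgé rate on every model with polynomial Hellinger entropy. For models with $M$ elements the additional term is $(\log\log M)/n$. We prove that this order cannot be improved, and that sieves without a penalty may lose $(\log M)/n$.

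*AMS subject classifications.* Primary 62C20; secondary 62G05, 62C07.

*Key words and phrases.* Maximum likelihood, penalization, minimax risk, T-estimators, Hellinger entropy, complete classes.

## 1 Introduction

### 1.1 Motivation

Birgé (2003) proposed T-estimators as a replacement for maximum likelihood estimators (m.l.e.) and their penalized versions. The risk of a T-estimator is controlled by the Hellinger geometry of the model alone. Likelihood methods seem to need more, for the following reason.

Suppose we maximize the likelihood over a net of the model. If the mesh is of the order of the error we hope for, the true distribution lies off the net. Likelihood ratio tests may then fail, since a single observation can annul the likelihood of the nearest point. If the mesh is fine enough to prevent this, the usual risk bound pays for the logarithm of the cardinality of the net, which is far too large.

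This explains why the customary sieves and penalties are hard to justify. It leaves open the question behind the search for alternatives: *how much must be lost by maximizing a likelihood, when the sieve and the penalty are chosen as well as possible?* We answer this question for general models and losses.

### 1.2 About the results

Let $\{P_t,\ t\in S\}$ be a countable family of distributions for an observation $X$, and let $\sum_t e^{-\Delta_t}\le1$. Let $c(t,x)\ge0$ measure, in any way we like, the disagreement between the parameter $t$ and the data $x$. Suppose that $\mathbb E_t[c(t,X)]\le r(t)$, with $\inf r>0$. Our main result, Theorem 3, provides a deterministic penalty such that the penalized m.l.e. $\hat s$ is almost surely unique and
$$
\mathbb E_t[c(\hat s,X)]\le 2(1+\Delta_t)\,r(t)\qquad\text{for all }t\in S. \tag{1.1}
$$
Thus $\hat s$ agrees with the data almost as well as the true parameter does.

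If $c(t,x)$ is an increasing function of the distance from $t$ to a given estimator $\tilde s(x)$, then $\hat s$ is close to $\tilde s$. This has three consequences.

i) The comparison holds for every distance, so it covers functionals and tests as well as global losses.

ii) It holds at each parameter separately, so adaptation properties of $\tilde s$ pass to $\hat s$.

iii) If $\tilde s$ has exponential deviations, we may take an exponential $c$. The factor $1+\Delta_t$ then becomes an additive term proportional to $\log(1+\Delta_t)$, and extremely fine nets cost almost nothing.

These results have limits. The penalty depends on the model, the loss and the estimator to be matched. It comes from a variational problem, and we claim no computational advantage. Moreover, $\hat s$ is protected only against distributions that the set of candidates approximates very well. Robustness is obtained by enlarging that set.

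### 1.3 Relation to earlier work

Failures of the m.l.e. are collected in Le Cam (1990) and Birgé and Massart (1993). General positive results use either entropy with bracketing, as in Wong and Shen (1995) and van de Geer (2000), or Kullback–Leibler approximation. The second approach goes back to Barron and Cover (1991); see also Zhang (2006). It bounds the squared Hellinger risk at $s$ by a multiple of
$$
\inf_{t\in S}\{K(s,t)+\Delta_t/n\}, \tag{1.2}
$$
where $K$ is the Kullback–Leibler divergence. The usual way of passing from Hellinger to Kullback–Leibler approximation, as in Yang and Barron (1999), modifies the model and loses a logarithmic factor.

Bounds depending only on Hellinger entropy come from Le Cam (1973) and Birgé (1983, 2003), and use robust tests in place of the likelihood. The $\rho$-estimators of Baraud, Birgé and Sart (2017) and the recent procedures of Baraud and Romon (2026) and Compton and Li (2026) also use other criteria.

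The closest general comparison we know is that of Acharya, Das, Orlitsky and Suresh (2017). On a sample space with $Z$ points, the plain m.l.e. matches any estimator, with twice the error and $Z$ times the probability of failure. With a penalty we replace $Z$ by $O(\log Z)$, and we also treat infinite sample spaces.

Under Gaussian noise, Gribonval (2011) showed that posterior means are penalized least squares estimators. That identity relies on the Gaussian structure, and its estimators need not belong to the model. Chatterjee (2014) and Chen, Guntuboyina and Zhang (2017) proved that least squares estimators with a convex constraint or penalty are admissible up to a constant. We study the opposite question, whether penalized estimators form a nearly complete class.

Finally, a suitably randomized penalty turns the m.l.e. into a draw from a posterior distribution. This is the Gumbel-max device; see Papandreou and Yuille (2011) and, for its Poisson form, Li and El Gamal (2018). It suggested the measure $du/u^2$ used in our proof.

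### 1.4 Plan of the paper

Section 2 explains what a random penalty can do and how the randomness can be removed. Section 3 contains the main theorem and its consequences for arbitrary losses. Section 4 compares penalized maximum likelihood with T-estimators. Section 5 gives the lower bounds.

Throughout, $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and $C$ denotes a universal constant that may change from line to line. A pseudo-distance satisfies the triangle inequality but may vanish at distinct points. Estimators and losses are assumed measurable.

### 1.5 Two illustrations with i.i.d. observations

Here $X_1,\dots,X_n$ are i.i.d. with distribution $s\in\mathcal S$.

**Theorem 1** *Let $\mathcal S$ be totally bounded for $h$. Let $H(\eta)$ be the logarithm of the smallest cardinality of an $\eta$-net of $\mathcal S$ contained in $\mathcal S$, and let $n\eta_n^2\ge H(\eta_n)\vee1$. For each $n$ there are a finite set $S\subset\mathcal S$ and a penalty on $S$ such that the penalized m.l.e. satisfies*
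$$
\sup_{s\in\mathcal S}\mathbb E_s[h^2(s,\hat s)]\le C\left[\eta_n^2+\frac{\log(2+H(1/n))}{n}\right].
$$
*If $2+H(1/n)$ is replaced by $n+H(1/n)$, one countable set $S\subset\mathcal S$ and one penalty serve for all $n\ge2$.*

When $H(\eta)=O(\eta^{-a})$ with $a>0$, the second term is $O(n^{-1}\log n)$. We then obtain the rate $n^{-2/(2+a)}$, whatever the value of $a$, with no condition on brackets, supports or likelihood ratios.

**Theorem 2** *Let $d$ be any pseudo-distance on a set containing $\mathcal S$. Suppose that some estimator $\tilde s$ based on $m$ observations satisfies $\sup_{s\in\mathcal S}\mathbb P_s[d(s,\tilde s)>\eta]\le1/4$. Let $n=km$, and let $S\subset\mathcal S$ be an $(\alpha/\sqrt{2n})$-net for $h$ with $M$ elements. For some penalty on $S$, the penalized m.l.e. based on $n$ observations satisfies*
$$
\sup_{s\in\mathcal S}\mathbb P_s[d(s,\hat s)>6\eta]\le\alpha+(3+2\log M)e^{-k/8}.
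$$

A factor of order $\log\log M$ in the sample size thus makes penalized maximum likelihood minimax, up to a constant, for any distance. Both theorems are proved in Section 4.3.

## 2 From random to deterministic penalties

### 2.1 What a random penalty achieves

A least favourable prior does not answer our question, because the posterior mode may lie far from the bulk of the posterior. A draw from the posterior does not have this defect. We keep the notation of Section 1.2.

**Proposition 1** *Let $S$ be finite and $\lambda>1$. There is a prior $\pi$ such that a draw $\hat s$ from the posterior satisfies $\mathbb E_t[c(\hat s,X)]\le\lambda r(t)$ for all $t\in S$. Such a draw is given by the m.l.e. with the random penalty $\log(\xi_t/\pi_t)$, where the $\xi_t$ are independent standard exponential variables.*

The proof is a standard fixed point argument and is given in the Appendix. The bound is an average over the penalty. A given realization may fail at some parameters, and averaging penalties does not average the estimators. Section 5 shows that every realization may indeed fail somewhere.

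### 2.2 Removing the randomness, some heuristics

Let $p_t$ be the density of $P_t$. Write $w_t=e^{-\mathrm{pen}(t)}$ and let $f=\max_t w_tp_t$ be the envelope of the weighted likelihoods. We choose $w$ so as to make
$$
\Phi(w)=\int f(x)\,c(\hat s(x),x)\,d\mu(x)
$$
small, subject to a lower bound on each weight.

If we raise $w_t$ to the value $u$, the parameter $t$ wins exactly on $\{f<up_t\}$. Its new contribution to $\Phi$ is at most $ur(t)$. At a minimum, the old contribution of that set can therefore be no larger than $ur(t)$.

Integrating this inequality against $du/u^2$ changes $f$ into $p_t$ and produces $\mathbb E_t[c(\hat s,X)]$. The factor $1+\Delta_t$ in (1.1) comes from the logarithmic length of the relevant range of $u$.

## 3 A general comparison theorem

### 3.1 The framework

The observation $X$ takes its values in a measurable space with a $\sigma$-finite measure $\mu$. The set $S$ is finite or countable, and each $t\in S$ indexes a probability density $p_t$ with respect to $\mu$.

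**Definition 1** *A penalty is a function $\mathrm{pen}:S\to\mathbb R$ with $\sum_te^{-\mathrm{pen}(t)}<+\infty$. The penalized m.l.e. $\hat s(x)$ is the maximizer of $\log p_t(x)-\mathrm{pen}(t)$ over $S$ when this maximizer exists and is unique. Otherwise it is a fixed element of $S$.*

Thus $\hat s$ is also the posterior mode for a discrete prior, or a two-part minimum description length estimator.

**Assumption 1** *For each $t\in S$ we are given a measurable function $c(t,\cdot)$ with values in $[0,+\infty)$ and real numbers $r(t)$, $\Delta_t$ such that*
$$
\mathbb E_t[c(t,X)]\le r(t),\qquad\inf_{t\in S}r(t)>0,\qquad\sum_{t\in S}e^{-\Delta_t}\le1.
$$

### 3.2 The main result

**Theorem 3** *Let Assumption 1 hold and $\lambda>1$. There is a penalty whose maximizer exists and is unique $\mu$-a.e. on $\{\sup_tp_t>0\}$, and such that*
$$
\mathbb E_t[c(\hat s,X)]\le\lambda(1+\Delta_t)\,r(t)\qquad\text{for all }t\in S. \tag{3.1}
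$$
*More generally, let $p_s$ be the limit in $\mathbb L_1(\mu)$ of a sequence $p_{t_k}$ with $t_k\in S$, and let $\limsup_kr(t_k)\le r_s<+\infty$. On $\{p_s>0\}$ set*
$$
\ell_s(x)=\inf_{t\in S}\left\{\Delta_t+\log\frac{r(t)\,p_s(x)}{r_s\,p_t(x)}\right\}.
$$
*Then the same estimator satisfies*
$$
\mathbb E_s\left[c(\hat s,X)\,\mathbf 1_{\{\ell_s(X)\le L\}}\right]\le\lambda(1+L)\,r_s\qquad\text{for all }L\ge0. \tag{3.2}
$$

Uniqueness matters here: the conclusion is not obtained by a clever way of breaking ties. In all applications we take $\lambda=2$.

### 3.3 Consequences for arbitrary losses

**Corollary 1** *Let $\sum_te^{-\Delta_t}\le1$, let $d$ be a pseudo-distance on a set containing $S$, and let $q\ge1$. Let $\tilde s$ be an estimator with $(\mathbb E_t[d^q(t,\tilde s)])^{1/q}\le R(t)<+\infty$, where $\inf R>0$. For some penalty,*
$$
\left(\mathbb E_t[d^q(t,\hat s)]\right)^{1/q}\le\left[1+(2+2\Delta_t)^{1/q}\right]R(t)\qquad\text{for all }t\in S.
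$$

If $|S|=M$, $\Delta_t=\log M$ and $q\ge\log(2+2\log M)$, the factor is at most $1+e$. For such losses, penalized maximum likelihood estimators form a complete class up to a universal constant.

The next result concerns models that need not be countable.

**Corollary 2** *Let $\{P_s,\ s\in\mathcal S\}$ be any model and $d$ a pseudo-distance. Suppose that some estimator satisfies $\sup_s\mathbb P_s[d(s,\tilde s)>\eta]\le\delta$, with $0<\delta\le1$. In each of the following cases there is a penalized m.l.e. on a countable subset of $\mathcal S$ such that $\sup_s\mathbb P_s[d(s,\hat s)>2\eta]\le\delta'$.*

*i) If the model contains an $\alpha$-net for the variation distance with $M$ elements, then $\delta'=\alpha+(3+2\log M)\delta$.*

*ii) If the model is separable for the variation distance and $\sup_sK(P_s,P_{t_0})\le K_0$ for some $t_0\in\mathcal S$, then $\delta'=8\sqrt{(1+K_0)\delta}$.*

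*iii) If the sample space has $Z$ points, then $\delta'=[3+2\log(4Z)]\delta$.*

With $d(s,t)=|F(s)-F(t)|$, this applies to the plug-in estimator of any functional $F$. If $d$ indicates whether two parameters belong to different hypotheses, it applies to the penalized likelihood ratio test between arbitrary composite hypotheses.

For a Gaussian sequence with variance $\sigma^2$ and a bounded set of means in $\ell_2$, case ii) holds with $K_0=O(\sigma^{-2})$. Penalized least squares then matches, in any distance, every estimator whose probability of failure is $o(\sigma^2)$.

### 3.4 Proofs

**Proof of Theorem 3** We use the following form of the principle of Ekeland (1974). Let $\Phi\ge0$ be finite and lower semicontinuous on a complete metric space $(\mathcal W,D)$, and let $a\in\mathcal W$ and $\varepsilon>0$. Then there is $w\in\mathcal W$ such that
$$
\Phi(w)\le\Phi(a)\qquad\text{and}\qquad\Phi(w')\ge\Phi(w)-\varepsilon D(w,w')\quad\text{for all }w'\in\mathcal W. \tag{3.3}
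$$

*Step 1: a set of weights without ties.* Put $\rho=\sqrt\lambda$ and enumerate $S$. Choose successively numbers $a_t$ with
$$
e^{-\Delta_t}/r(t)\le a_t\le\rho\,e^{-\Delta_t}/r(t)
$$
such that $\mu(\{a_tp_t=\rho^ja_{t'}p_{t'}>0\})=0$ for all $t\ne t'$ and $j\in\mathbb Z$. This is possible: for each earlier $t'$ and each $j$, only the atoms of the law of $\rho^ja_{t'}p_{t'}/p_t$ under $P_t$ are excluded.

Let $\mathcal W$ be the set of families $w=(w_t)$ such that
$$
w_t\in\{a_t\rho^j,\ j\ge0\}\ \text{ for all }t,\qquad\sum_tr(t)w_t<+\infty.
$$
It contains $a$ and is complete for $D(w,w')=\sum_tr(t)|w_t-w'_t|$.

Since $\inf r>0$, every $w\in\mathcal W$ is summable, so $\sum_tw_tp_t<+\infty$ a.e. Hence $f_w=\sup_tw_tp_t$ is attained a.e. By the choice of $a$, it is attained at a single point $\hat s_w(x)$ for almost every $x$ with $f_w(x)>0$. Set
$$
\Phi(w)=\int f_w(x)\,c(\hat s_w(x),x)\,d\mu(x).
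$$
Then $\Phi(w)\le\sum_tw_tr(t)$. In particular, $\Phi(a)\le\rho$.

*Step 2: choice of the penalty.* We check that $\Phi$ is lower semicontinuous. Let $w^k\to w$, and pass to a subsequence along which $\Phi(w^k)$ tends to its lower limit. The functions $\sum_t|w^k_t-w_t|p_t$ tend to zero in $\mathbb L_1(\mu)$, hence a.e. along a further subsequence.

At almost every $x$ with $f_w(x)>0$, the summable family $(w_tp_t(x))_t$ has a positive gap between its largest term and all the others. Therefore $\hat s_{w^k}(x)=\hat s_w(x)$ for large $k$, and $f_{w^k}(x)\to f_w(x)$. Fatou's lemma gives $\Phi(w)\le\liminf\Phi(w^k)$.

Let $w$ be given by (3.3) with $\varepsilon=\rho-1$, and put $\mathrm{pen}(t)=-\log w_t$. Write $f=f_w$ and $\hat c(x)=c(\hat s_w(x),x)$. We have
$$
\int f\hat c\,d\mu\le\rho\le\lambda. \tag{3.4}
$$

*Step 3: raising one weight.* Fix $t$ and a value $u=a_t\rho^j>w_t$. Let $w'$ be obtained from $w$ by changing $w_t$ to $u$. On $\{f<up_t\}$ the new maximizer is $t$ and the new envelope is $up_t$. On $\{f>up_t\}$ nothing changes. The set $\{f=up_t>0\}$ is null by Step 1. By (3.3),
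$$
\int_{\{f<up_t\}}\left[up_t\,c(t,\cdot)-f\hat c\right]d\mu=\Phi(w')-\Phi(w)\ge-(\rho-1)\,u\,r(t).
$$
Consequently $\int_{\{f<up_t\}}f\hat c\,d\mu\le\rho ur(t)$.

Now let $u>0$ be arbitrary. If $u\le w_t$, the set $\{f<up_t\}$ is empty. Otherwise we round $u$ up to the form $a_t\rho^j$, which multiplies it by at most $\rho$. Thus
$$
\int_{\{f<up_t\}}f\hat c\,d\mu\le\lambda\,u\,r(t)\qquad\text{for all }t\in S\text{ and }u>0. \tag{3.5}
$$

*Step 4: integration.* Let $s$ and $(t_k)$ be as in the statement. Along a subsequence $p_{t_k}\to p_s$ a.e., so that $\mathbf 1_{\{f<up_s\}}\le\liminf_k\mathbf 1_{\{f<up_{t_k}\}}$ a.e. Fatou's lemma, (3.4) and (3.5) give
$$
\int_{\{f<up_s\}}f\hat c\,d\mu\le\lambda\,[(ur_s)\wedge1]\qquad\text{for all }u>0. \tag{3.6}
$$

Let $A=\{p_s>0,\ \ell_s\le L\}$ and $u_0=e^{-L}/r_s$. On $A$,
$$
f\ge\sup_t\frac{e^{-\Delta_t}p_t}{r(t)}=\frac{e^{-\ell_s}p_s}{r_s}\ge u_0p_s.
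$$
Hence, almost everywhere on $A$,
$$
p_s=f\int_{u_0}^{\infty}\mathbf 1_{\{f<up_s\}}\,\frac{du}{u^2}.
$$
By Fubini's theorem and (3.6),
$$
\int_A\hat c\,p_s\,d\mu\le\lambda\int_{u_0}^\infty[(ur_s)\wedge1]\,\frac{du}{u^2}=\lambda r_s(L+1).
$$
This is (3.2). For $s=t\in S$, take $t_k=t$ and $r_s=r(t)$. Then $\ell_s\le\Delta_t$, and (3.1) follows. □

**Proof of Corollary 1** Apply (3.1) with $c(t,x)=d^q(t,\tilde s(x))$ and $r=R^q$, then use Minkowski's inequality. □

**Proof of Corollary 2** Take $c(t,x)=\mathbf 1_{\{d(t,\tilde s(x))>\eta\}}$ and $r\equiv\delta$. By the triangle inequality,
$$
\mathbb P_s[d(s,\hat s)>2\eta]\le\delta+\mathbb E_s[c(\hat s,X)].
$$

In case i), let $S$ be the net and $\Delta_t=\log M$. If $t\in S$ is within $\alpha$ of $s$, then $\mathbb E_s[c(\hat s,X)]\le\alpha+\mathbb E_t[c(\hat s,X)]$, and (3.1) applies.

In case ii), let $S$ be dense and contain $t_0$, with $\Delta_{t_0}=1$. Since $\mathbb E_s[\log_+(p_t/p_s)]\le1$, Markov's inequality gives
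$$
\mathbb P_s[\log(p_s/p_t)(X)>y]\le[K(P_s,P_t)+1]/y. \tag{3.7}
$$
Applying (3.2) with $L=1+y$ bounds the probability of failure by $5\delta+2y\delta+(K_0+1)/y$. We choose $y=\sqrt{(K_0+1)/(2\delta)}$.

In case iii), choose for each $x$ a parameter $t_x$ with $p_{t_x}(x)\ge\frac12\sup_sp_s(x)$, and set $\Delta_{t_x}=\log(2Z)$. Complete these parameters to a countable dense set $S$, whose other elements share the remaining mass. Then $\ell_s\le\log(4Z)$ for all $s$, and (3.2) applies. □

## 4 Application to density estimation with Hellinger loss

In this section $X=(X_1,\dots,X_n)$ is an i.i.d. sample. The letters $s,t$ denote distributions of one observation, and $p_t$ is the density of the whole sample.

### 4.1 The bound for T-estimators

Let $\{S_m\}$ be a countable family of sets of distributions, with associated numbers $\eta_m>0$ and $D_m\ge1/2$. Assume that every open Hellinger ball of radius $y\ge2\eta_m$ centred in $\bigcup_{m'}S_{m'}$ contains at most $\exp[D_m(y/\eta_m)^2]$ points of $S_m$. Assume also that
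$$
n\eta_m^2\ge16.8D_m\ \text{ for all }m,\qquad\sum_m\exp(-n\eta_m^2/84)\le1.
$$
Birgé (2003) constructs a T-estimator $\tilde s$ such that, for every distribution $s$ and every $m$,
$$
\mathbb P_s[h(s,\tilde s)>4y/3]\le e^{-ny^2/6}\qquad\text{for }y\ge4[h(s,S_m)\vee\eta_m].
$$
This is his Proposition 12 combined with the bound on $d(s,\hat s)$ in his Section 6.4.2, with the constants of his Corollary 8.

Put
$$
z(s)=6\inf_m[h(s,S_m)\vee\eta_m].
$$
Then $\mathbb P_s[h(s,\tilde s)>y]\le e^{-ny^2/11}$ for $y\ge z(s)$. Integration gives
$$
\mathbb E_s\left[e^{nh^2(s,\tilde s)/22}\right]\le2e^{nz^2(s)/22}\qquad\text{for all }s. \tag{4.1}
$$

### 4.2 The same bound for penalized maximum likelihood

The set $S$ of candidates in the next theorem need not be related to the models $S_m$.

**Theorem 4** *Let $z$ be as above, $S$ any countable set of distributions, and $\sum_{t\in S}e^{-\Delta_t}\le1$. There is a penalty on $S$ such that, for every distribution $s$,*
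$$
\mathbb E_s[h^2(s,\hat s)]\le C\left[z^2(s)+\inf_{t\in S}\left\{nh^2(s,t)+\frac{\log(2+\Delta_t)}{n}\right\}\right]. \tag{4.2}
$$
*If $n\ge2$ and $s$ belongs to the Hellinger closure of $S$, the same estimator also satisfies*
$$
\mathbb E_s[h^2(s,\hat s)]\le C\left[z^2(s)+\inf_{t\in S}\frac{\log(n+\Delta_t+K(s,t))}{n}\right]. \tag{4.3}
$$

The term $z^2(s)$ is the risk bound of the T-estimator. In (4.3), both ingredients of the classical bound (1.2) appear only under a logarithm, and both are divided by $n$. In particular, $K(s,t)$ no longer needs to be small.

**Corollary 3** *Let $n\ge2$ and let $\nu$ be a probability measure. Let $\mathcal S$ be any set of densities with respect to $\nu$ which is separable for $h$ and contains the constant $1$. Let $\{V_m\}$ be countably many linear subspaces of $\mathbb L_2(\nu)$, of finite dimensions $d_m\ge1$, and let $\sum_me^{-L_m}\le1$. Some penalized m.l.e. on a countable subset of $\mathcal S$ satisfies, for all $s\in\mathcal S$,*
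$$
\mathbb E_s[h^2(s,\hat s)]\le C\left[\inf_m\left\{\inf_{v\in V_m}\|\sqrt s-v\|_2^2+\frac{d_m+L_m}{n}\right\}+\frac{\log\left(n+\int s\log s\,d\nu\right)}{n}\right].
$$

Apart from the last term, this is the model selection inequality of Birgé (2003, Theorem 7), from which his results on Hellinger adaptation over Besov balls follow.

If $\mathcal S$ is defined by a shape constraint, $\hat s$ obeys the constraint. If $\mathcal S$ contains all densities, $\hat s$ is robust in the sense of the displayed inequality. For instance, on a space with $k$ points and uniform $\nu$, the last term is at most $n^{-1}\log(n+\log k)$ for every distribution $s$.

### 4.3 Proofs

**Proof of Theorem 4** Apply Theorem 3 with
$$
c(t,x)=e^{nh^2(t,\tilde s(x))/22},\qquad r(t)=\mathbb E_t[c(t,X)].
$$
We have $1\le r(t)\le e^n$, and $r(t)\le2e^{nz^2(t)/22}$ by (4.1). Put $g=h^2(\hat s,\tilde s)$, which takes values in $[0,1]$. By (4.1) and Jensen's inequality,
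$$
\mathbb E_s[h^2(s,\hat s)]\le2\mathbb E_s[g]+2z^2(s)+(44\log2)/n. \tag{4.4}
$$
It remains to bound $\mathbb E_s[g]$.

For $t\in S$, (3.1) and Jensen's inequality give
$$
\mathbb E_t[g]\le z^2(t)+(22/n)\log(4+4\Delta_t).
$$
With respect to any common dominating measure, $p_s\le2p_t+2(\sqrt{p_s}-\sqrt{p_t})^2$. Since $h^2(s^{\otimes n},t^{\otimes n})\le nh^2(s,t)$, we get
$$
\mathbb E_s[g]\le2\mathbb E_t[g]+4nh^2(s,t). \tag{4.5}
$$
Together with $z(t)\le z(s)+6h(s,t)$, this proves (4.2).

Now let $t_k\to s$ with $t_k\in S$, and put $r_s=\limsup r(t_k)$. By the continuity of $z$, we have $1\le r_s\le2e^{nz^2(s)/22}$. Fix $t$ with $K(s,t)<+\infty$. Then $\ell_s\le\Delta_t+n+\log(p_s/p_t)$. Set
$$
L=\Delta_t+n+n[nK(s,t)+1],\qquad A=\{\ell_s\le L\}.
$$
By (3.7), $\mathbb P_s[A^c]\le1/n$. By Jensen's inequality and (3.2),
$$
\frac n{22}\,\mathbb E_s[g\mathbf 1_A]\le\log\left(1+\mathbb E_s[c(\hat s,X)\mathbf 1_A]\right)\le\log[3(1+L)r_s].
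$$
Hence $\mathbb E_s[g]\le z^2(s)+n^{-1}\{1+22\log[6(1+L)]\}$. Since $1+L\le[n+\Delta_t+K(s,t)]^3$, (4.3) follows. □

**Proof of Corollary 3** The proof of Theorem 7 of Birgé (2003), applied to the spaces $V_m$ with weights $5L_m$, provides sets $S_m$ that satisfy the assumptions of Section 4.1. They also satisfy
$$
\eta_m^2\le C(d_m+L_m)/n,\qquad h(s,S_m)\le C\Big[\inf_{v\in V_m}\|\sqrt s-v\|_2+\eta_m\Big].
$$
Take $S$ dense in $\mathcal S$ and containing the constant density $t_0$, with $\Delta_{t_0}=1$. Then use (4.3) with $t=t_0$. □

**Proof of Theorem 1** In Section 4.1, use as the only model a smallest $\eta_n$-net of $\mathcal S$, with radius parameter $3\eta_n$ and $D=n\eta_n^2/2$. The assumptions hold, and $z(s)=18\eta_n$ on $\mathcal S$. Let $N_n\subset\mathcal S$ be a smallest $(1/n)$-net. The first statement is (4.2) with $S=N_n$ and $\Delta_t=H(1/n)$.

For the second statement, put $S=\bigcup_nN_n$ and
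$$
\Delta_t=\min\{H(1/n)+\log[n(n+1)]\ :\ t\in N_n\}.
$$
Consider the experiment in which we observe a sample together with its size, which equals $n$ with probability $1/[n(n+1)]$. Let $\tilde s_n$ be the T-estimator for size $n$, and set
$$
c(t,(n,x))=\tfrac12\exp\left(n\left[h^2(t,\tilde s_n(x))-(18\eta_n)^2\right]/22\right).
$$
By (4.1), Assumption 1 holds with $r\equiv1$.

Theorem 3 gives a single penalty. When the size is $n$, its maximizer is the ordinary penalized m.l.e. $\hat s_n$. Keeping only that size in (3.1) and using Jensen's inequality, we find
$$
\mathbb E_t[h^2(\hat s_n,\tilde s_n)]\le(18\eta_n)^2+(22/n)\log[4n(n+1)(1+\Delta_t)].
$$
We conclude by (4.4) and (4.5), with $t\in N_n$ and $h(s,t)\le1/n$. □

**Proof of Theorem 2** Apply $\tilde s$ to $k$ disjoint blocks of $m$ observations. By Hoeffding's inequality, with probability at least $1-e^{-k/8}$, more than half of the $k$ estimates lie within $\eta$ of $s$.

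Select, when possible, an estimate that lies within $2\eta$ of more than half of them. On the preceding event such an estimate exists, and any such estimate is within $3\eta$ of $s$.

The variation distance between $s^{\otimes n}$ and $t^{\otimes n}$ is at most $\sqrt{2n}\,h(s,t)$. Corollary 2 i) therefore applies, with radius $3\eta$ and $\delta=e^{-k/8}$. □

## 5 The price of maximizing a likelihood

### 5.1 Lower bounds

In this section a penalty may take the value $+\infty$, though not everywhere, so that sieves are included. The estimator is any maximizer among the parameters with finite penalty, with ties broken arbitrarily.

For $M$ parameters, the factor in (3.1) can be taken arbitrarily close to $1+\log M$. Our first lower bound shows that it cannot be of smaller order than $\log M/\log\log M$. We do not know which of these two orders is correct.

**Theorem 5** *For arbitrarily large $M$, there is a model with $M$ parameters, divided into hypotheses, with the following properties. Some rule selects the true hypothesis with probability at least $1-C\log\log M/\log M$ at every parameter. Every penalized m.l.e. falls in a wrong hypothesis with probability at least $1/4$ at some parameter.*

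For Hellinger loss we obtain the exact order. Let $\mathfrak M(n,M)$ be the collection of sets of at most $M$ distributions that are covered by three closed Hellinger balls of radius $n^{-1/2}$. For $\mathcal S\in\mathfrak M(n,M)$, let $R_{\rm pen}(\mathcal S)$ be the infimum of $\max_{s\in\mathcal S}\mathbb E_s[h^2(s,\hat s)]$ over all penalized m.l.e. on $\mathcal S$ based on $n$ observations. Define $R_{\rm sieve}(\mathcal S)$ in the same way, using only penalties with values in $\{0,+\infty\}$.

**Theorem 6** *The minimax risk of every $\mathcal S\in\mathfrak M(n,M)$ is at most $C/n$. On the other hand, there is a universal $M_0$ such that, for all $n\ge2$ and $M\ge M_0$,*
$$
\sup_{\mathcal S\in\mathfrak M(n,M)}R_{\rm pen}(\mathcal S)\asymp1\wedge\frac{\log\log M}{n},\qquad\sup_{\mathcal S\in\mathfrak M(n,M)}R_{\rm sieve}(\mathcal S)\asymp1\wedge\frac{\log M}{n},
$$
*where $\asymp$ denotes equality up to universal constant factors.*

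There are thus well-specified models on which T-estimators beat every penalized m.l.e. by an unbounded factor. The advantage is doubly logarithmic in the size of the model, and the second term in Theorem 1 cannot be removed.

### 5.2 The construction

For $N\ge2$, put $\kappa_N=1+\log N$ and $g_N(u)=(N\wedge u^{-1})/\kappa_N$. This is a probability density on $[0,1]$. The next lemma says that a maximum of weighted copies of $g_N$ is typically of the order of the total weight divided by $\kappa_N$.

**Lemma 1** *Let $w_1,\dots,w_N\ge0$ have sum $W$, and let $G(u)=\max_iw_ig_N(u_i)$ on $[0,1]^N$.*

*i) Under the uniform distribution, $G\ge W/(2\kappa_N)$ with probability at least $1/2$.*

*ii) Let $w_i$ be the smallest weight. Under the density $g_N(u_i)$, we have $G\le2W/\kappa_N$ with probability at least $1/2$.*

*Proof:* We may assume $W>0$. The set $I=\{j:w_j\ge W/(2N)\}$ has total weight at least $W/2$. The event in i) holds as soon as $u_j\le2w_j/W$ for some $j\in I$. This fails with probability at most $\exp(-\sum_{j\in I}2w_j/W)\le e^{-1}$.

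For ii), we always have $w_ig_N(u_i)\le W/\kappa_N$. Each other coordinate is uniform, so $w_jg_N(u_j)>2W/\kappa_N$ with probability at most $w_j/(2W)$. We sum over $j$. □

We now define a family $\mathcal T(N,m,\delta)$, for $m\ge1$ and $0<\delta\le1/2$. Its parameters $\theta$ are the words of length $0,\dots,m$ on the alphabet $\{1,\dots,N\}$. We call the length $|\theta|$ the *level* of $\theta$.

The sample space is a disjoint union of cubes with Lebesgue measure. There is a cube $E_v=[0,1]^N$ for each word $v$ with $|v|<m$. There is also a cube $E_*=[0,1]^{N^m}$, whose coordinates are indexed by the words of length $m$. The density $\tau_\theta$ has two parts:

- *Mass $1-\delta$ lies on the home cube of $\theta$.* For $\theta=vi$ this is $E_v$, where $\tau_\theta=(1-\delta)g_N(u_i)$. For the empty word it is $E_*$, where $\tau_\theta=1-\delta$.
- *Mass $\delta$ lies on a second cube.* If $|\theta|<m$, then $\tau_\theta=\delta$ on $E_\theta$. If $|\theta|=m$, then $\tau_\theta=\delta g_{N^m}(u_\theta)$ on $E_*$.

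Given weights $w\ge0$ and $B\ge1$, we say that $\theta$ is *$B$-outweighed* if there is a level $l\ne|\theta|$ such that
$$
\max_{|\theta'|=l}w_{\theta'}\tau_{\theta'}>B\max_{|\theta'|=|\theta|}w_{\theta'}\tau_{\theta'} \tag{5.1}
$$
with probability at least $1/4$ under $\tau_\theta$. This definition makes sense for any finite family of densities divided into levels.

**Lemma 2** *Let $\kappa=\kappa_N$ and assume that*
$$
\left(\frac{\kappa\delta}{2B}\right)^m>\frac{2m\kappa B}{\delta}. \tag{5.2}
$$
*For any nonnegative weights on $\mathcal T(N,m,\delta)$, not all zero, some parameter is $B$-outweighed.*

*Proof:* Suppose that none is. Let $\Omega_l$ be the total weight of level $l$.

Fix $v$ with $|v|<m$. Let $W_v=\sum_iw_{vi}$, and let $\theta$ be a word $vi$ of smallest weight. By Lemma 1 ii), with $\tau_\theta$-probability at least $1/4$, the observation lies in $E_v$ and the maximum over the level of $\theta$ is at most $2W_v/\kappa$. On $E_v$ we have $w_v\tau_v=\delta w_v$. Therefore $\delta w_v\le2BW_v/\kappa$. Summing over the words $v$ of level $l$ gives
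$$
\Omega_{l+1}\ge\frac{\kappa\delta}{2B}\,\Omega_l\qquad\text{for }0\le l<m. \tag{5.3}
$$

Next consider the empty word, and note that $\kappa_{N^m}\le m\kappa$. By Lemma 1 i), with probability at least $1/4$, the observation lies in $E_*$ and the maximum over level $m$ is at least $\delta\Omega_m/(2m\kappa)$. The maximum over level $0$ is at most $\Omega_0$. Hence
$$
\Omega_m\le\frac{2m\kappa B}{\delta}\,\Omega_0. \tag{5.4}
$$

Inequalities (5.2)–(5.4) force $\Omega_0=0$. Then $\Omega_m=0$ by (5.4), and all weights vanish by (5.3). This is a contradiction. □

To pass to $n$-samples, let $(\tau_\theta)$ be a finite family with levels in $\{0,1,2\}$, on a space $E$ disjoint from $\{0,1,2\}$. For $0<\varepsilon\le1/6$, let $Q_l$ be the distribution on $\{0,1,2\}$ with mass $1/3+2\varepsilon$ at $l$ and $1/3-\varepsilon$ at the other two points. For $n\ge2$, put
$$
s_\theta=(1-1/n)\,Q_{|\theta|}+\tau_\theta/n. \tag{5.5}
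$$
Two parameters of the same level satisfy $h^2(s_\theta,s_{\theta'})\le1/n$. For different levels,
$$
h^2(s_\theta,s_{\theta'})\ge\tfrac12\left(\sqrt{1/3+2\varepsilon}-\sqrt{1/3-\varepsilon}\right)^2\ge2\varepsilon^2. \tag{5.6}
$$

**Lemma 3** *Let $B=2e^{81n\varepsilon^2}$, and suppose that $\theta$ is $B$-outweighed for the weights $w=e^{-\mathrm{pen}}$. Then the penalized m.l.e. in the model (5.5) has squared Hellinger risk at least $\varepsilon^2/(4e)$ at $s_\theta$.*

*Proof:* With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation falls in $E$. Given its index, this observation $Y$ has density $\tau_\theta$, and the others form an independent sample from $Q_{|\theta|}$. Let $\Lambda_j$ be the likelihood of that sample under $Q_j$. The weighted likelihood of $\theta'$ is proportional to $w_{\theta'}\tau_{\theta'}(Y)\Lambda_{|\theta'|}$.

Let $l$ be the level in (5.1). We have
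$$
\chi^2(Q_{|\theta|},Q_l)=\frac{9\varepsilon^2}{1/3-\varepsilon}+\frac{9\varepsilon^2}{1/3+2\varepsilon}\le81\varepsilon^2.
$$
Thus $\Lambda_{|\theta|}/\Lambda_l$ has expectation at most $B/2$, and it is at most $B$ with probability at least $1/2$. Independently, (5.1) holds at $Y$ with probability at least $1/4$.

Altogether, with probability at least $1/(8e)$, no maximizer has level $|\theta|$. We conclude by (5.6). □

### 5.3 Proofs of Theorems 5 and 6

**Proof of Theorem 5** Take $\mathcal T(N,m,\delta)$ with $\kappa=\kappa_N\ge8$, $\delta=4/\kappa$ and $m=\lceil3\log_2\kappa\rceil$. The hypotheses are the levels. The rule that selects the level of the words whose home cube contains the observation errs with probability $\delta$.

Since $2^m\ge\kappa^3>m\kappa^2/2$, (5.2) holds with $B=1$. Lemma 2 then gives the assertion about penalized estimators. Finally, $N\le M\le2N^m$, so $\log M\le C\kappa\log\kappa$ and $\delta\le C\log\log M/\log M$. □

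**Proof of Theorem 6** *Upper bounds.* In Section 4.1, use the three centres as the only model, with $D=1/2$ and radius parameter $3/\sqrt n$. Then $z(s)=18/\sqrt n$ on $\mathcal S$. The bound on the minimax risk follows from (4.1). The bound on $R_{\rm pen}$ follows from (4.2) with $S=\mathcal S$ and $\Delta_t=\log M$.

For the plain m.l.e., $\mathbb P_s[p_t\ge p_s]\le\int\sqrt{p_sp_t}\,d\mu\le e^{-nh^2(s,t)}$. Hence $\mathbb P_s[h(s,\hat s)\ge y]\le Me^{-ny^2}$, and its risk is at most $(1+\log M)/n$.

*Lower bound for penalties.* Apply (5.5) to $\mathcal T(N,2,1/2)$ with $N=\lfloor\sqrt{M/3}\rfloor$. The resulting model belongs to $\mathfrak M(n,M)$. Choose $M_0$ so that $\kappa=\kappa_N>2^{20}$, and set
$$
\varepsilon^2=\frac1{36}\wedge\frac{\log\kappa}{486n}.
$$
With $B$ as in Lemma 3, we have $128B^3\le1024\sqrt\kappa<\kappa$, which is (5.2). Lemmas 2 and 3 give $R_{\rm pen}\ge\varepsilon^2/(4e)$, and $\log\kappa$ is of order $\log\log M$.

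*Lower bound for sieves.* Let $N=M-1\ge5$ and let $E$ have $N$ points. Place the uniform distribution on $E$ at level $0$ and the $N$ Dirac masses at level $1$. Apply (5.5) with
$$
\varepsilon^2=\frac1{36}\wedge\frac{\log N}{162n},
$$
so that $B\le2\sqrt N<N$. There are three cases.

- If the sieve omits the parameter of level $0$, the risk at that parameter is at least $2\varepsilon^2$ by (5.6).
- If it contains that parameter but omits one of level $1$, the omitted parameter is $B$-outweighed.
- If it contains all parameters, the one of level $0$ is $B$-outweighed, because $N>B$.

In the last two cases Lemma 3 applies. Hence $R_{\rm sieve}\ge\varepsilon^2/(4e)$. □

## 6 Appendix: proof of Proposition 1

Let $M=|S|$ and $\varepsilon=1-1/\lambda$. To a probability vector $q$ on $S$, associate the prior $\pi$ with
$$
\pi_t\ \propto\ [\varepsilon/M+(1-\varepsilon)q_t]/r(t).
$$
Let $\varphi_t(q)=\mathbb E_t[\sum_uc(u,X)\,\pi(u\mid X)]/r(t)$. The masses $\pi_t$ stay away from zero, so $\varphi_t$ is continuous by dominated convergence. By Bayes' formula,
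$$
\sum_t\pi_tr(t)\varphi_t(q)=\sum_u\pi_u\mathbb E_u[c(u,X)]\le\sum_u\pi_ur(u).
$$
It follows that $(1-\varepsilon)\sum_tq_t\varphi_t(q)\le1$ for every $q$.

Consider the map sending $q$ to the set of probability vectors supported on the maximizers of $t\mapsto\varphi_t(q)$. It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At that point $\max_t\varphi_t(q)\le\lambda$.

Finally, given $X$, the variables $\xi_t/[\pi_tp_t(X)]$ are independent and exponential with rates $\pi_tp_t(X)$. The index of the smallest one therefore has distribution $\pi(\cdot\mid X)$. □

## References

ACHARYA, J., DAS, H., ORLITSKY, A. and SURESH, A.T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *Proc. ICML, PMLR* **70**, 11-21.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207**, 425-517.

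BARAUD, Y. and ROMON, G. (2026). Statistical inference via T-posterior randomised estimators. arXiv:2605.03674.

BARRON, A.R. and COVER, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034-1054.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **65**, 181-237.

BIRGÉ, L. (2003). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Prépublication 862, Laboratoire de Probabilités et Modèles Aléatoires, Paris. Revised version in *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 273-325. Numbers cited above refer to the preprint.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields* **97**, 113-150.

CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340-2381.

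CHEN, X., GUNTUBOYINA, A. and ZHANG, Y. (2017). A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542.

COMPTON, S. and LI, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

EKELAND, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47**, 324-353.

GRIBONVAL, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59**, 2405-2410.

Le CAM, L.M. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Le CAM, L.M. (1990). Maximum likelihood: an introduction. *Internat. Statist. Review* **58**, 153-171.

LI, C.T. and EL GAMAL, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* **64**, 6967-6978.

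PAPANDREOU, G. and YUILLE, A.L. (2011). Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *Proc. ICCV*, 193-200.

van de GEER, S. (2000). *Applications of Empirical Process Theory*. Cambridge University Press, Cambridge.

WONG, W.H. and SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564-1599.

ZHANG, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180-2210.
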